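\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Cardinality constrained bin packing \\ with limited repacking and with batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\it cardinality constrained bin packing} (CCBP), a bin holds at most $k$ items, of total size at most $1$. The best asymptotic ratio of deterministic online algorithms tends to $2$ as $k$ grows, and so does the ratio for two batches that are packed separately.

We determine the best ratio that can be guaranteed for all $k$ when items are inserted and deleted, and every update allows the algorithm to move a number of items that is independent of $k$. It is $R\approx 1.4659$, the root of $(R-1)(1+\ln\frac{R}{R-1})=1$. A deterministic algorithm has ratio $R+\eps$ and moves $\poly(1/\eps)$ items per update in the worst case. For $k\geq 3/\eps$, the ratio $R-\eps$ requires $\Omega(\eps^2k)$ moves per update, even with amortization and randomization.

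We also go below $2$ without repacking. For $k\geq 5000$, the ratio $1.99$ is attainable for every fixed number of batches, if batches may share bins. It is also attainable online if all positive sizes are at least $1/M$, with an additive term of $O(\log M)$.
\end{abstract}

\section{Introduction}
An instance of bin packing is a set of items with rational sizes in $[0,1]$. They have to be assigned to as few bins as possible, where the {\it load} of a bin, the total size of its items, may not exceed $1$. In cardinality constrained bin packing (CCBP), introduced by Krause, Shen and Schwetman \cite{KSS}, an integer $k\geq2$ also bounds the number of items in a bin. Offline, the problem has asymptotic approximation schemes \cite{CKP,EL10}, just like the classic problem \cite{FL}. We study the cost of the cardinality constraint when the input is revealed gradually.

\vspace{0.1cm}
\noindent{\bf Measures.}
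We write $OPT$ for the optimal number of bins for the items currently present, and $s(J)$ for the total size of a set $J$. An algorithm {\it has ratio $r$} if it always uses at most $r\cdot OPT+C$ bins. The constant $C$ may depend on fixed parameters of the problem, such as $k$ or the number of batches. For randomized algorithms the input is fixed in advance, and numbers of bins and of moved items are replaced by their expectations.

\vspace{0.1cm}
\noindent{\bf The effect of cardinality constraints.}
The ratio of First Fit grows from $1.7$ in the classic problem to $2.7-\frac3k$ for $k\geq10$ \cite{KSS,DE}. There are online algorithms of ratio $2$ \cite{BCKK,BDE}, and the lower bound for deterministic online algorithms tends to $2$ with $k$ \cite{BBDEL20}. In comparison, the classic problem admits the ratio $1.57829$ \cite{BBDEL18}.

Our starting point is the work of Epstein \cite{E21}. She proved that packing every batch of the input into its own bins has ratio $2-\frac1k$ for two batches and $2.5-\frac2k$ for three. She also observed that for many batches the cardinality constraint adds about $1$ to the classic ratio, because very small items end up in bins of their own. This raises the question of how much of the loss remains if very small items are packed so that later items can join them. We study the question in two models.

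\vspace{0.1cm}
\noindent{\bf Limited repacking.}
In the fully dynamic model the input is a sequence of {\it updates}, starting from the empty set, each of which inserts or deletes one item. After an update the algorithm may move items between bins. Every moved item is counted, however small it is. The {\it worst-case recourse} is the largest number of moves in one update. The {\it amortized recourse} is the supremum, over all sequences, of the average number of moves per update.

For the classic problem with constant recourse, Ivkovi\'c and Lloyd \cite{IL} proved a lower bound of $\frac43$. Balogh et al.\ \cite{BBGR} raised it to approximately $1.3871$, and Feldkord et al.\ \cite{FFG} gave matching algorithms. Those algorithms may put arbitrarily many small items into a bin. We are not aware of earlier bounds designed for CCBP in this model. A recourse proportional to $k$ suffices to move entire bins, so the question is what can be done with less.

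\vspace{0.1cm}
\noindent{\bf Batches.}
In batched bin packing \cite{GJY} the input arrives as $\ell$ sets, and each set is packed irrevocably before the next one is seen. Separate packing of batches is studied in \cite{Dosa,E16,E21}. Here we allow a batch to use the bins of earlier batches. For two batches of the classic problem, Gutin, Jensen and Yeo \cite{GJY} proved a lower bound of approximately $1.3871$. For CCBP, the online algorithms give the ratio $2$.

\vspace{0.1cm}
\noindent{\bf Methods and related work.}
Testing a packing of very small items against large items of many possible sizes is the method of \cite{GJY,BBGR}. The corresponding remedy, filling bins to many different levels, is used in \cite{FFG}. Small items are kept sorted in \cite{BJK,FFG}. The new difficulty in CCBP is that items which use up only the cardinality must share bins with small items which use up the capacity, while updates of the second kind cannot pay for moving the first kind. We resolve it with a nested family of packings.

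Our weight functions truncate weights that are linear in size and cardinality, as used in \cite{E21}. We also use the shifting argument of linear grouping \cite{FL} and global rebuilding \cite{Ov}. Improving a packing within a bounded number of bins is the idea of robust approximation schemes \cite{EL09}, and we prove the version we need by sampling. The algorithm for batches reserves space in advance and is analyzed with a threshold determined by its output, in the manner of \cite{RBLL,BBDEL18}.

\vspace{0.1cm}
\noindent{\bf Structure of the paper and results.}
Section \ref{dyn} contains the main result. The infimum of the ratios attainable for all $k$ with recourse independent of $k$ is $R\approx1.4659$. For every fixed ratio in $(1,R)$, the amortized recourse that is necessary and sufficient is $\Theta(k)$ as $k$ grows. For worst-case recourse, $R$ remains optimal if there are no deletions.

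Section \ref{bat} deals with algorithms that never move an item. For $k\geq5000$ we obtain the ratio $1.99$ for every fixed number of batches, and online for every fixed lower bound on the positive sizes. Thus the online lower bound of $2$ needs both an unbounded number of rounds and arbitrarily small positive sizes. We also prove a lower bound of $R-\frac1k$ for two batches. We do not determine the exact ratio for batches.

\section{Limited repacking}\label{dyn}
Let $a\approx0.4659$ be the positive root of $a(1+\ln(1+\frac1a))=1$, which is unique since the left-hand side is increasing. Let $R=1+a$. Then
\begin{equation}\label{int}
\int_0^1\min\Big\{R,\frac au\Big\}\,du=\int_0^R\min\Big\{1,\frac au\Big\}\,du=1 \ .
\end{equation}
Comparing a sum with the second integral gives, for every real $W>0$,
\begin{equation}\label{sum}
\sum_{1\leq i\leq RW}\min\Big\{1,\frac{aW}i\Big\}\geq W-1 \ .
\end{equation}

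\begin{theorem}\label{main}
Let $0<\eps<a$.

(i) For every $k\geq2$, there is a deterministic algorithm for fully dynamic CCBP that uses at most $(R+\eps)\cdot OPT+\poly(1/\eps)$ bins and has worst-case recourse $\poly(1/\eps)$. Both polynomials are independent of $k$.

(ii) For $k\geq3/\eps$, every deterministic or randomized algorithm of ratio $R-\eps$ has amortized recourse at least $\eps^2k/100$. If only insertions are allowed, this bound holds for the worst-case recourse.
\end{theorem}

The proof consists of six lemmas. The first five give the upper bound, and the last gives the lower bound.

For the upper bound it is enough to obtain the ratio $R+O(\eps)$ when $\eps=\frac1q$ for a sufficiently large integer $q$. All constants hidden in $O(\cdot)$ are absolute. Let
$$\delta=\frac1{40q^4} \ , \qquad k_0=40q^5=\frac q\delta \ .$$
For $k\geq k_0$, an item is {\it tiny} if its size is at most $\frac qk$, {\it small} if its size is in $(\frac qk,\delta]$, and {\it large} otherwise. Tiny and small items are called {\it fine}. For $k<k_0$ all items are regarded as large, and only Lemma \ref{local} is needed. Until that lemma we assume $k\geq k_0$.

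A packing is {\it sparse} if every bin has at most $(1-\eps)k$ tiny items. A bin of load at most $1$ has fewer than $\eps k$ items that are not tiny. Hence the cardinality constraint holds automatically in a sparse packing.

For a packing and $x\in[0,1]$, let $T(x)$ be the number of non-empty bins of load at least $x$. For $\theta\in[0,1]$ define the weight function
$$w_{x,\theta}(s)=\min\Big\{\frac{as}x\ ,\ R\Big(\theta s+\frac{1-\theta}k\Big)\Big\} \ .$$
Throughout the paper, a term of a minimum that has $x$ in its denominator is omitted when $x=0$. Let $V_x(J)$ be the maximum, over $\theta$, of the total weight of a set $J$. The weights are non-decreasing in $s$ and at most $R$, and a tiny item has weight at most $Rq/k$. The choice $\theta=1$ shows that
\begin{equation}\label{vol}
V_x(J)\geq s(J)\cdot\min\{R,a/x\} \ .
\end{equation}

The first lemma identifies the property that the packing of the fine items should have.

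\begin{lemma}\label{extend}
Let an input consist of a set $F$ of fine items and of further items, none of which is tiny. Then $V_x(F)\leq R\cdot OPT$. Suppose that a sparse packing of $F$ satisfies $T(x)\leq V_x(F)+E$ for all $x$, where $E\geq0$. Then the further items can be added to it so that at most $R\cdot OPT+E+1$ bins are used.
\end{lemma}
\begin{proof}
Let $m=OPT$, and let $z_1\geq\cdots\geq z_m$ be the total sizes of items of $F$ in the bins of an optimal solution. The items of $F$ in bin $i$ have weight at most $R=1+a$, and at most $a$ if $z_i<x$. Thus
$$V_x(F)\leq am+|\{i:z_i\geq x\}|\leq Rm \ .$$

Let $y_1\geq y_2\geq\cdots$ be the loads of the given packing, and let $e=\lceil am+E\rceil$. Taking $x=0$ shows that this packing has at most $m+e$ bins. Moreover, $y_{e+i}\leq z_i$ whenever bin $e+i$ exists. Otherwise, taking $x=y_{e+i}$ would give $e+i\leq T(x)\leq e+i-1$. For every $i$, put the further items of the $i$th optimal bin into bin $e+i$, opening it if necessary. The result is sparse and its loads are at most $1$.
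\end{proof}

Next we pack a fixed set of tiny items. Its larger items must be mixed so that bins can receive many items. Its smaller items must stay sorted so that some bins have very small loads.

\begin{lemma}\label{plan}
Every set $B$ of tiny items has a sparse packing with $T(x)\leq(1+O(\eps))V_x(B)+O(q)$ for all $x$.
\end{lemma}
\begin{proof}
Let $s_1\geq\cdots\geq s_n$ be the sizes, and let $s_i=0$ for $i>n$. Let $j$ be the smallest positive index with $s_1+\cdots+s_j\leq j/k$. By minimality,
\begin{equation}\label{top}
\frac{j-1}k\leq s_1+\cdots+s_j\leq\frac jk \qquad\mbox{and}\qquad s_j\leq\frac1k \ .
\end{equation}
Consider the list of the first $\max\{n,j\}$ entries, where entries beyond the $n$th are dummy items. The {\it nominal size} $\hat s_i$ is $\frac1k$ for $i\leq j$, and it is $s_i$ otherwise. Nominal sizes are non-increasing.

Reorder the first $j$ entries as follows. The {\it surplus} of a prefix is its total size minus its total nominal size. If the current surplus is positive, append a remaining entry of size below $\frac1k$, which exists by (\ref{top}). Otherwise append the largest remaining entry. The surplus never exceeds $\frac qk$. It never drops below $-\frac1k$ either, since a non-positive surplus decreases only when all remaining entries are below $\frac1k$, and then it decreases to its final value. Thus the total size of any run of consecutive entries exceeds its nominal size by at most $\frac{q+1}k$.

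For $1\leq i\leq Rq$ let $u_i=\min\{1,aq/i\}>0.3$ and $r_i=\lfloor(1-\eps)ku_i\rfloor$. By (\ref{sum}),
$$G=\sum_i r_i\geq(1-\eps)k(q-1)-Rq\geq(1-3\eps)qk \ .$$
Cut the list into groups of $G$ entries, where the last group may be shorter. Cut every group into bins of $r_1,r_2,\ldots$ consecutive entries.

Let $\sigma\leq\frac1k$ be the first nominal size of a group. Its $i$th bin has load at most $u_ik\sigma\leq1$. This is immediate if $\sigma<\frac1k$, as the group then has no reordered entry. If $\sigma=\frac1k$, the load is at most $(1-\eps)u_i+\frac{q+1}k\leq u_i$.

Let $f(s)=\min\{R/k,as/x\}$. The group has at most $qk\cdot f(\sigma)$ bins of load at least $x$. Charging every group except the first to the entries of the preceding group gives
$$T(x)\leq Rq+\frac1{1-3\eps}\sum_i f(\hat s_i) \ .$$

It remains to show that $\sum_i f(\hat s_i)\leq V_x(B)+R/k$. If $x=0$, the sum is $R\max\{n,j\}/k$, and we use $\theta=0$ when $n\geq j$, and $\theta=1$ with (\ref{top}) otherwise. Now let $x>0$, so that dummy items have weight zero. There are three cases.
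\begin{itemize}
\item If $a/x\leq R$, the sum is at most $\frac ax(s(B)+\frac1k)$ by (\ref{top}), and (\ref{vol}) applies.
\item If $as_j/x\geq R/k$, then $f(\hat s_i)=f(s_i)=w_{x,0}(s_i)$ for every $i$.
\item Otherwise $Rs_j\leq as_j/x<R/k$. Choose $\theta\in[0,1]$ such that $L(s)=R(\theta s+\frac{1-\theta}k)$ satisfies $L(s_j)=as_j/x$. The slope of $L$ is below $a/x$. Hence $w_{x,\theta}(s)=L(s)$ for $s\geq s_j$, and $w_{x,\theta}(s)=as/x\geq f(s)$ for $s\leq s_j$. By (\ref{top}), the first $j$ entries have weight at least $R(j-1)/k$, while they contribute at most $Rj/k$ to the sum.
\end{itemize}
The required inequality holds in all cases.
\end{proof}

We call this packing the {\it plan} for $B$. We now add a changing set of small items to the plan. Their sizes may differ by a factor that grows with $k$, so the deletion of one of them cannot be repaired by moving smaller ones. We therefore fill the available space in a fixed order, approximately from the smallest items to the largest.

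\begin{lemma}\label{module}
Let $B$ be a fixed set of tiny items, and let $S$ be an initially empty set of small items that undergoes updates. One can maintain a sparse packing of $B\cup S$ that extends the plan for $B$, with $O(q^2)$ moves per update, such that $T(x)\leq(1+O(\eps))V_x(B\cup S)+O(q)$ for all $x$.
\end{lemma}
\begin{proof}
Number the bins of the plan in non-increasing order of load, and follow them by infinitely many empty bins. Let $b_i$ be the load of bin $i$. A {\it cell} is a pair $(i,t)$ of positive integers with $b_i+t\eps\leq1$. It represents a space of $\eps$ in bin $i$. Order the cells by non-decreasing {\it key} $\max\{i/R,\ i(b_i+t\eps)/a\}$, breaking ties in a fixed way. Only finitely many cells have key at most $W$. A bin $i\leq RW$ has at least $q(\min\{1,aW/i\}-b_i)-1$ of them, so by (\ref{sum}) their number is at least
\begin{equation}\label{cells}
q(W-1-s(B))-RW \ .
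\end{equation}

We show below how to keep $S$ within the first $(1+\eps)^2q\cdot s(S)+2$ cells. Assume this for now. By (\ref{cells}), all cells in use have key at most some $W=(1+O(\eps))s(B\cup S)+O(1)$. Consider a non-empty bin $i$ of load at least $x$. If it has a small item, then $i\leq RW$ and its load is at most $aW/i$, so $i\leq W\min\{R,a/x\}$. Otherwise $i\leq T_B(x)$, where $T_B$ refers to the plan. Therefore
$$T(x)\leq\max\big\{T_B(x)\ ,\ W\min\{R,a/x\}\big\} \ ,$$
and the claim follows from Lemma \ref{plan} and (\ref{vol}).

{\it Positions.} Let $\sigma_i=\delta(1+\eps)^{-i}$ for $i\geq0$. Class $i$ consists of the $n_i$ items of $S$ with sizes in $(\sigma_{i+1},\sigma_i]$. Let $Y_i=\sum_{j>i}n_j\sigma_j$. The intervals $[Y_i,Y_i+n_i\sigma_i)$ are disjoint and lie in $[0,(1+\eps)s(S)]$.

We keep an integer $p_i\geq0$, initially zero, and assign to the items of class $i$ the {\it positions} $(p_i+t)\sigma_i$ for $0\leq t<n_i$. An inserted item takes the next position of its class. After a deletion, the last item of the class takes the vacated position. To {\it refresh} class $i$ is to set $p_i=\lfloor Y_i/\sigma_i\rfloor$. If this changes $p_i$ by $D$, then at most $D$ items need new positions.

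After the $c$th update of class $j$, where $c$ is an odd multiple of $2^v$, refresh all classes $i$ with
$$2qv<j-i\leq2q(v+1) \ .$$
Fix $i$ and $v$. Each of the $2q$ classes $j$ in this range has had at most $2^{v+1}$ updates since the last refresh of class $i$ (or since the start). Also $\sigma_j\leq4^{-v}\sigma_i$, because $(1+\eps)^q\geq2$. During that period $Y_i$ has therefore changed by at most
$$\sum_{v\geq0}2q\cdot2^{v+1}\cdot4^{-v}\sigma_i=8q\sigma_i \ .$$
Hence $|p_i\sigma_i-Y_i|\leq9q\sigma_i$ at all times, and a refresh changes at most $9q$ positions. An update causes at most $2q$ refreshes, so it changes $O(q^2)$ positions.

{\it From positions to cells.} Let $h=\frac1{q+1}$. The $t$th cell receives the items whose positions are in $Z=[(t-1)h,th)$. The total size of those of class $i$ is at most
$$\big|Z\cap[p_i\sigma_i,(p_i+n_i)\sigma_i)\big|+\sigma_i\leq\big|Z\cap[Y_i,Y_i+n_i\sigma_i)\big|+10q\sigma_i \ ,$$
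where $|\cdot|$ denotes length. As $\sum_i\sigma_i=(q+1)\delta$, the cell receives at most $h+10q(q+1)\delta\leq\eps$. All positions are below $(1+\eps)s(S)+h$, since $9q\delta<h$. This gives the stated bound on the cells in use.
\end{proof}

Tiny items may change as well. There are at most $k\cdot OPT$ items, and about $\eps k$ tiny items always fit into a bin. A plan therefore remains useful for a number of updates that is proportional to the number of fine items, which leaves time to replace it gradually.

\begin{lemma}\label{fine}
A sparse packing of a changing set $F$ of fine items can be maintained with $O(q^8)$ moves per update, such that for all $x$,
$$T(x)\leq(1+O(\eps))V_x(F)+O(\eps|F|/k+q^2) \ .$$
\end{lemma}
\begin{proof}
{\it Colors.} Keep $F$ sorted by size and divided into consecutive blocks of between $q^2$ and $2q^2$ items. There is a single block if $|F|<q^2$. A block that becomes too short is merged with a neighbor, and a block that is too long is halved. Color every block cyclically with $q$ colors. An update changes $O(q^2)$ colors. We treat a change of color as a deletion from one color and an insertion of a new item into another. Thus an update causes $O(q^2)$ {\it events}, each of which is an insertion or a deletion for one color.

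Let $F_c$ be the set of items of color $c$. In a block of $g\geq q^2$ items, at most $(1+\eps)g/q$ have color $c$. For any weight function $w_{x,\theta}$, their weight is at most $\frac{1+\eps}q$ times the sum of two terms: the weight of the block, and $g$ times the difference between its largest and smallest item weights. These differences add up to at most $R$ over all blocks. Hence
\begin{equation}\label{color}
V_x(F_c)\leq\frac{1+\eps}q\,V_x(F)+O(q) \ .
\end{equation}
This also holds if $|F|<q^2$, as then $|F_c|\leq q$.

{\it Modules.} A {\it module} of color $c$ is a copy of the structure of Lemma \ref{module} with its own bins. Its set $B$ consists of the tiny items that have color $c$ when the module is created. An item of $B$ occupies its planned place while it is in the module, and the place is unused at other times. Any other tiny items of the module are packed into overflow bins, with $\lfloor\eps k\rfloor$ consecutive arrivals per bin. Initially every color has an empty module.

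Time is divided into phases. A phase that starts with $n_0$ items has $q$ stages of $L=\lfloor n_0/q^6\rfloor+1$ updates each. At the start of stage $c$ we create a new module of color $c$, which receives all later insertions of this color. During every update of the stage we transfer $q^6+q$ items (or all that remain) from the old module of this color to the new one. There are at most $n_0+qL\leq(q^6+q)L$ items to transfer, so the old module is empty at the end of the stage, and it is discarded. Every event or transfer costs $O(q^2)$ moves, so an update costs $O(q^8)$ moves.

{\it The number of bins.} Consider a time with $|F|=n$. There are at most $q+1$ modules, all created in the current or the previous phase. During a phase that starts with $n_0$ items, $|F|$ changes by at most $n_0/q^5+q$. These two phases therefore contain $O(n/q^5+q)$ updates and $O(n/q^3+q^3)$ events.

Since $k\geq q^4$, every module has $O(n/(q^2k)+1)$ overflow bins. The same bound holds for the total weight of the items of its set $B$ that have left its color. By Lemma \ref{module} and (\ref{color}), the module contributes at most
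$$\frac{1+O(\eps)}q\,V_x(F)+O\Big(\frac n{q^2k}+q\Big)$$
to $T(x)$. Summing over the modules proves the lemma.
\end{proof}

It remains to place the large items. Call the content of a non-empty bin in the packing of the fine items a {\it parcel}. Parcels and large items are called {\it objects}. A {\it layout} is a valid packing of the objects with at most one parcel per bin. An {\it improvement} rearranges the objects of at most $2t$ bins of a layout into fewer bins, giving another layout, where
$$t=q^2(4k_0+7)^2 \ .$$
Every parcel can stay in its bin during an improvement, and a bin has at most $k_0$ large items. Thus an improvement takes at most $2tk_0$ moves. From now on $k\geq2$ is arbitrary.

\begin{lemma}\label{local}
Suppose that a layout has $A\geq t$ bins, and that another layout of the same objects has at most $(1-\eps)A$ bins. Then the first layout has an improvement.
\end{lemma}
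\begin{proof}
Select every bin of the two layouts independently with probability $p=t/A$. Let $\mathcal A$ and $\mathcal B$ be the sets of bins selected from the first and the second layout. In every bin, give the parcel the index $0$, and give the large items distinct indices in $\{1,\ldots,k_0\}$.

Fix a layout and an index. For a real $z$, consider the number of selected bins that have an object of this index with size at least $z$. Let $D$ be the largest absolute deviation of this number from its expectation, over all $z$. If the bins are sorted by the size of that object, the deviations are partial sums of independent centered variables of total variance at most $t$. Doob's maximal inequality gives $\mathbb E D^2\leq4t$, so $\mathbb E D\leq2\sqrt t$.

Let $\Delta_0$ be the sum of the two values $D$ of index $0$, and let $\Delta_1$ be the sum of all the others. The two layouts have the same objects. Hence, for every $z$, the number of large items of size at least $z$ in $\mathcal A$ exceeds that in $\mathcal B$ by at most $\Delta_1$. Set aside the $\lfloor\Delta_1\rfloor$ largest of the large items of $\mathcal A$ (all of them if there are fewer). The others can be mapped injectively to large items of $\mathcal B$ that are no smaller. The same applies to parcels, with $\Delta_0$.

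Put every mapped object in the place of its image, and pack the objects that were set aside alone. No load increases and no bin gets two parcels. The cardinality constraint holds by sparseness if $k\geq k_0$, and by injectivity if $k<k_0$. The number of bins saved is at least $Z=|\mathcal A|-|\mathcal B|-\Delta_0-\Delta_1$, and
$$\mathbb E Z\geq\eps t-4(k_0+1)\sqrt t=3\sqrt t \ .$$
When $|\mathcal A|>2t$ we have $Z\leq|\mathcal A|\leq2(|\mathcal A|-t)$. The variance of $|\mathcal A|$ is at most $t$, so this event contributes at most $2\sqrt t$ to $\mathbb EZ$. Some outcome therefore has $|\mathcal A|\leq2t$ and $Z>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Maintain the parcels by Lemma \ref{fine}. Since $|F|/k\leq OPT$, Lemma \ref{extend} shows that there is always a layout with $(R+O(\eps))OPT+O(q^2)$ bins. This is trivial for $k<k_0$. By Lemma \ref{local}, there is an absolute constant $c$ such that a layout without an improvement has at most
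$$U=(R+c\eps)\cdot OPT+cq^2+t$$
bins. We may assume that $R+c\eps\leq2$.

An update is handled as follows. A new large item or a new parcel gets a new bin, and a deleted large item is removed. If a parcel changes, the large items of its bin are moved together to a new bin. This increases the number of bins by at most a fixed integer $g=O(q^8)$. Then perform $g+2$ improvements, stopping earlier if none exists.

An update changes $OPT$ by at most $1$, so it decreases $U$ by at most $2$. By induction, the number of bins is at most $U$ after every update, whether or not we stop early. The number of moves is $O(gtk_0)=\poly(q)$.
\end{proof}

For the lower bound we use inputs with two sizes. The cardinality constraint lets the adversary test bins at every level of filling. In the classic construction, bins that are more than half full are all treated alike.

Let $N$ be a large multiple of $k!$. Let $I_0$ consist of $Nk$ items of size $\frac1{2k}$. For $1\leq j\leq k-1$, let $I_j$ consist of $Nk/j$ items of size $1-\frac j{2k}>\frac12$. An item of $I_j$ can share a bin with $j$ items of $I_0$, but not with more. The optimal cost is $N$ for $I_0$, and $Nk/j$ for $I_0\cup I_j$. For $0<\eps\leq a$, let $\tau_j=\min\{R,ak/j\}-\eps$. By (\ref{int}) we have $\sum_{j=1}^k\min\{R,ak/j\}\leq k$, and therefore
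\begin{equation}\label{tau}
\sum_{j=1}^{k-1}\tau_j\leq k-a-\eps(k-1)\leq(1-\eps)k \ .
\end{equation}

\begin{lemma}\label{lower}
Let $k\geq3/\eps$, and consider an algorithm that uses at most $(R-\eps)OPT+C$ bins. Let $N>4C/\eps$. After any sequence of updates that leaves exactly $I_0$, there is an index $j$ with $|I_j|<4N$ such that inserting $I_j$ causes at least $\frac{\eps k}6(\frac{\eps N}2-2C)$ moves in expectation.
\end{lemma}
\begin{proof}
Let $n_i$ be the expected number of bins with at least $i$ items. Then $\sum_{i=1}^kn_i=Nk$, and $n_i\leq n_1\leq(R-\eps)N+C$. Let $h=\lfloor\eps k/3\rfloor\geq\eps k/6$. By (\ref{tau}) and $R<\frac32$,
$$\sum_{j=1}^{k-1}(n_{j+h}-\tau_jN)\geq Nk-hn_1-(1-\eps)Nk\geq k\Big(\frac{\eps N}2-C\Big) \ .$$
Hence some $j$ satisfies $n_{j+h}\geq\tau_jN+\frac{\eps N}2-C$. The upper bound on $n_{j+h}$ excludes $\tau_j=R-\eps$. Thus $k/j<R/a<4$, and $\tau_j=ak/j-\eps\geq(a-\eps)k/j$.

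After $I_j$ is inserted, the expected number of non-empty bins without an item of $I_j$ is at most $(a-\eps)Nk/j+C\leq\tau_jN+C$. In expectation, at least $\frac{\eps N}2-2C$ of the bins that had $j+h$ or more items are therefore empty or hold an item of $I_j$. At least $h$ items were moved out of each of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Insert $I_0$. Then repeatedly insert and delete the set $I_j$ given by Lemma \ref{lower}. The choice of $j$ depends only on expectations, so the sequence can be fixed in advance. A round has fewer than $8N$ updates. For large $N$ and many rounds, the resulting lower bound on the average number of moves per update approaches $\eps^2k/96$. For insertions only, stop after the first set $I_j$ has been inserted, and consider the most expensive of its insertions.
\end{proof}

The linear dependence on $k$ is optimal for amortized recourse, by standard periodic rebuilding. After packing optimally into $m$ bins, give every new item its own bin, and repack optimally after $\lfloor\eps m\rfloor+1$ updates. The ratio is $\frac{1+\eps}{1-\eps}$, and the amortized recourse is $O(k/\eps)$. Thus the required amortized recourse is $\Theta(k)$ for every fixed ratio in $(1,R)$, and $O(1)$ for every fixed ratio above $R$.

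\section{Batches and bounded sizes without repacking}\label{bat}
In this section packed items are never moved, and batches may share bins. We start with a consequence of the last construction.

\begin{theorem}\label{two}
For CCBP with two batches, no deterministic or randomized algorithm has a ratio below $R-\frac1k$.
\end{theorem}
\begin{proof}
Let the ratio be $R-\eps$ with $0<\eps\leq a$. The first batch is $I_0$, and the second is empty or one of the sets $I_j$. With $n_i$ as in Lemma \ref{lower}, we have $n_1\leq(R-\eps)N+C$ and
$$n_{j+1}\leq\min\{R-\eps,(a-\eps)k/j\}N+C\leq\tau_jN+C \ .$$
Summing and using the first inequality of (\ref{tau}) gives $Nk\leq N(k+1-\eps k)+kC$. Letting $N$ grow shows that $\eps\leq\frac1k$.
\end{proof}

The limit $R$ is exact for inputs of this kind. In the notation of Section \ref{dyn}, if $k\geq k_0$, the first batch is fine, and the second has no tiny items, then Lemmas \ref{module} and \ref{extend} give the ratio $R+O(\eps)$. For arbitrary batches we prove the following.

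\begin{theorem}\label{many}
Let $k\geq5000$. There is a deterministic algorithm for CCBP with $\ell$ batches that uses at most $1.99\cdot OPT+O(\ell+\log k)$ bins. There is also a deterministic online algorithm that uses at most $1.99\cdot OPT+O(\log M)$ bins on every input whose positive sizes are at least $1/M$, where $M\geq2$.
\end{theorem}

The second statement covers integer sizes with bin capacity $M$, and the algorithm does not need to know $M$.

\medskip
\begin{proof}
Let $\lambda=\frac{401}{400}$, $\nu=1.085$ and $b=0.8$. The algorithm reserves space in units of two kinds, {\it hosts} and {\it bundles}. A unit has a number of places for items and a {\it volume}, both fixed when it is created. Its items never exceed its volume in total size. A host has at most $0.05k$ places, and a bundle has at most $0.95k$ places. There are four types of items.

\begin{itemize}
\item A {\it big} item has size above $\frac12$. It forms a host, whose volume is its size.

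\item A {\it regular} item has size in $(\frac{10.5}k,\frac12]$. Its nominal size $\sigma$ is its size rounded up to a number $\frac12\lambda^{-i}$, for an integer $i\geq0$. It takes a free place for this nominal size, and new places are created if there is none. If $\sigma\leq0.39$, we create one host with $\lfloor0.52/\sigma\rfloor+1\leq0.05k$ places. Its volume, $\sigma$ times the number of places, is in $(0.52,0.78]$. If $\sigma>0.39$, we create a {\it triple} of hosts with one, one and two places, and with volumes $\sigma$, $\sigma$ and $2\sigma$.

\item A {\it dense} item has size in $(\frac1k,\frac{10.5}k]$. Dense items are packed into bins of their own by Next Fit. Each of these bins has fewer than $k$ items, and all but one have load above $1-\frac{10.5}k>1/\lambda$.

\item A {\it light} item has size at most $\frac1k$. Light items are collected into groups of up to $1000k$ items. A group has a nominal size $\sigma\leq\frac1k$ that bounds the sizes of its items. With batches, we sort the light items of a batch by non-increasing size, cut this list into groups that are full except for the last, and let $\sigma$ be the first size of a group. Online, we round positive sizes up to numbers $\frac1k\lambda^{-i}$, leave zero unchanged, and fill one group at a time for each nominal size.

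When a group is started, we create $1085$ bundles for it. Bundle $i$ has $\lfloor ku_i\rfloor$ places and volume $u_ik\sigma$, where $u_i=\min\{0.95,800/i\}$. There are enough places, since
$$\sum_{i=1}^{1085}u_i\geq800\Big(1+\ln\frac{1085\cdot0.95}{800}\Big)-0.95>1001 \ .$$
\end{itemize}

A unit is {\it lone} if it is the only unit in its bin. A new unit joins a lone unit of the other kind whenever there is one such that the two volumes add up to at most $1$. Otherwise it gets a new bin. The packing is valid.

{\it Weights.} Let $x$ be the smallest volume of a lone bundle at termination, and let $x=1$ if there is none. A host is {\it tight} if its volume is above $1-x$, and a bundle is {\it heavy} if its volume is at least $x$. All lone bundles are heavy, and by the joining rule all lone hosts are tight.

For a parameter $\omega\in[0,1]$, give tight hosts and heavy bundles the weight $1$, other hosts the weight $\omega$, and other bundles the weight $1-\omega$. Every bin that contains a unit has weight at least $1$. We will choose $\omega$ and $\beta$, depending on $x$, so that the following holds.
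\begin{quote}
($*$) Every triple, and every host of regular items that is not in a triple, has weight at most $\beta$ times its total volume.
\end{quote}

A big item gets the weight of its host, and it is called tight if its host is. An item of size $s$ gets the weight $\beta s$ if it is regular, $s$ if it is dense, and
$$w(s)=(1-\omega)\frac\nu k+\omega\min\Big\{\frac\nu k,\frac{bs}x\Big\}$$
if it is light.

A group of nominal size $\sigma$ has at most $\min\{1085,800k\sigma/x\}$ heavy bundles, so its bundles have weight at most $1000k\cdot w(\sigma)$. With batches, this is at most the weight of the items of the preceding group, except for the first group of each batch. Online, it is at most $\lambda$ times the weight of the items of the group itself, except for one incomplete group per nominal size. By ($*$), the hosts of regular items are paid for in the second way.

Regular items have $O(\log k)$ nominal sizes, and in the online case $O(\log M)$ nominal sizes occur in total. Hence the number of bins is at most $\lambda$ times the total weight of the items, plus the stated additive term. Since $1.985\lambda<1.99$, it suffices to prove ($*$) and to show that every bin of an optimal solution has weight at most $1.985$.

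{\it Case 1: $x>0.4$.} Let $\omega=0.98$ and $\beta=1/0.52<1.924$. Property ($*$) holds, as a triple has volume above $1.56=3\cdot0.52$. A light item has weight at most $0.0217/k+0.784s/x$. Thus every item other than a tight big item has weight at most $0.0217/k+1.96s$, and a bin without a tight big item has weight below $1.982$.

In a bin with a tight big item, the other items have total size below $\min\{x,\frac12\}$. Its weight is at most $1+0.0217+\max\{0.784,\beta/2\}<1.984$.

{\it Case 2: $x\leq0.4$.} Let
$$\beta=\frac{0.9}{1-\nu x/b} \ , \qquad \omega=\max\Big\{0.4,\frac{\beta x}b\Big\} \ , \qquad \alpha=\nu\Big(1-\frac{\beta x}b\Big)=1.985-\beta \ .$$
Then $\frac{0.9}{1-x}\leq\beta<1.97$ and $\omega\leq\beta/2$.

We first verify ($*$). A host that is neither tight nor in a triple, and a triple without a tight host, have weight at most $\omega/0.52\leq\beta$ per unit of volume. A tight host that is not in a triple has volume in $(1-x,0.78]$, which forces $x>0.22$. Then $(\nu/b-0.9)x>0.1$, which is equivalent to $\beta>\frac1{1-x}$.

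In a triple, only the host with two places can be tight. If it is, the triple has weight $1+2\omega$ and volume above $\max\{2(1-x),1.56\}$. If $\omega=0.4$, the weight per unit of volume is at most $\frac{0.9}{1-x}\leq\beta$. Otherwise, as $x/b\leq\frac12$,
$$\frac{1+2\omega}\beta=\frac1{0.9}+\Big(2-\frac\nu{0.9}\Big)\frac xb<1.51<1.56 \ .$$
This proves ($*$).

Next, every item other than a tight big item has weight at most $\alpha/k+\beta s$:
\begin{itemize}
\item This is immediate for regular items, and for big items it follows from $\omega\leq\beta/2$.
\item For dense items it is clear if $\beta\geq1$. Otherwise it follows from $10.5(1-\beta)\leq1.985-\beta$, which holds for $\beta\geq0.9$.
\item For light items it is clear if $x=0$. Otherwise, bound the minimum in $w(s)$ by the convex combination that gives its second term the coefficient $\beta x/(\omega b)\leq1$.
\end{itemize}
A bin without a tight big item therefore has weight at most $\alpha+\beta=1.985$.

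Finally, consider a bin with a tight big item. Then $x>0$, and the other items have total size below $x$. We have $\omega b/x\geq\beta$ by the definition of $\omega$. We also have $\omega b/x\geq1$, since $\omega b\geq0.32$, and $\beta>1$ when $x>0.32$. Each of the other items thus has weight at most $(1-\omega)\nu/k+\omega bs/x$. The weight of the bin is at most
$$1+(1-\omega)\nu+\omega b\leq1+0.6\nu+0.4b=1.971 \ ,$$
which completes the proof.
\end{proof}

By the lower bound of \cite{BBDEL20}, for large $k$ no deterministic online algorithm has ratio $1.99$ on unrestricted inputs. For such $k$, the best deterministic ratio for $\ell$ batches therefore does not converge to the best deterministic online ratio as $\ell$ grows.

\end{document}
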